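\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf{1}}

\title{\bf The Price of Nesting:\\ Near-Optimal Coresets for Clustered Regression with Panel Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coreset for clustered regression with panel data (GLSE$_k$) is nested: it keeps some individuals, keeps some time periods of each, and takes a minimum over $k$ models between the two sums. The construction of Huang, Sudhir and Vishnoi pays $\eps^{-2}$ at each level and has size $\tilde O(Mk^2d^6/\eps^4)$, where $d$ is the number of features and $M$ bounds the condition number of each individual's data. We ask what nesting really costs. For stable autocorrelations of fixed order and $k\ge2$, we show that in high dimension the optimal size is $\tilde\Theta(M^2kd/\eps^3)$. The upper bound holds in every dimension and is attained in polynomial time. To reach it one must give up accuracy for single individuals: if each retained individual is summarized by a coreset of its own, the optimal size is $\tilde\Theta(M^2kd/\eps^4)$. We also determine exactly for which of the original parameter spaces the coreset size can be independent of the numbers of individuals and periods.
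\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

A panel dataset records features $x_{it}\in\R^d$ and an outcome $y_{it}\in\R$ for each of $N$ individuals in each of $T$ periods. Individuals often differ in how their outcomes respond to the features. A simple way to allow for this is to fit $k$ regression models and to charge each individual for the one that best explains its whole history. If $\psi_{it}(\beta,\rho)$ is the squared error of individual $i$ in period $t$ under a regression vector $\beta$ and autocorrelations $\rho\in\R^q$, the resulting objective, called GLSE$_k$, is
\[
\sum_{i\in[N]}\ \min_{l\in[k]}\ \sum_{t\in[T]}\psi_{it}(\beta^{(l)},\rho^{(l)}).
\]

Huang, Sudhir and Vishnoi~\cite{HSV20} introduced coresets for this objective. A coreset attaches weights $w(i,t)\ge0$ to the innermost terms, with few of them nonzero, so that the objective changes by a factor $1\pm\eps$ for all parameters. Under the assumption that each individual's Gram matrix has condition number at most $M$, they sample individuals and then build a regression coreset for each sampled individual. Each stage costs a factor $\eps^{-2}$. With the space of autocorrelations held fixed, the size is $\tilde O(Mk^2d^6/\eps^4)$. (Throughout, a tilde hides factors polylogarithmic in $M,k,d$ and $1/\eps$.)

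The second stage gives more than the definition asks for. Only the total has to be accurate, and the errors of different individuals might cancel. This suggests a question: {\em how accurately must a coreset represent each individual that it keeps, and what does the nesting of the two sums cost?}

There are two plausible answers. For $k=1$ the errors do cancel, and $O(qd/\eps^2)$ pairs suffice in total (Remark~\ref{rem:variants}), so one might expect $\eps^{-2}$. For $k\ge2$, however, an individual that is torn between two models is charged for whichever happens to be underestimated. Such errors all have the same sign, so one might expect $\eps^{-4}$. We show that the answer is $\eps^{-3}$.

\paragraph{Our contributions.}
In items 1--3 we fix $q$ and a stable set of autocorrelations (Definition~\ref{def:stable}).
\begin{enumerate}
\item We construct $\eps$-coresets for GLSE$_k$ of size $\tilde O(M\min\{M,d\}\,kd/\eps^3)$ (Theorem~\ref{thm:upper}). They have $\tilde O(M\min\{M,d\}\,k/\eps^2)$ individuals, a number that for fixed $M$ is only polylogarithmic in $d$.
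\item We show that $\Omega(M^2k/\eps^2)$ individuals and $\Omega(M^2kd/\eps^3)$ pairs are necessary for every $k\ge2$, when $M$ and $1/\eps$ exceed absolute constants and $d\ge2(k+M/\eps^2)$ (Theorem~\ref{thm:lower}). In this range the size is thus determined in $M$, $k$, $d$ and $\eps$ simultaneously, up to logarithms.
\item We show that a coreset that is accurate for each retained individual separately may need $\Omega(M^2kd/\eps^4)$ pairs, which is also tight (Theorem~\ref{thm:local}). Hence no refinement of the two stages of~\cite{HSV20} can reach the optimum.
\item For the parameter space $\|\rho\|_2^2\le1-\lambda$ of~\cite{HSV20}, we show that $M$-boundedness guarantees coresets of size independent of $N$ and $T$ if and only if $q(1-\lambda)<1$ (Lemma~\ref{lm:stable} and Theorem~\ref{thm:unstable}). This condition has to be added to \cite[Theorem 5.2]{HSV20}. It always holds for $q=1$.
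\end{enumerate}

Our construction summarizes a typical retained individual by about $d/\eps$ randomly chosen periods. The summary is guaranteed only to within a constant factor for its worst parameter, but for each \emph{fixed} parameter its relative error is about $\eps$. Independent sampling of $m$ periods would give error $\sqrt{d/m}$; we obtain $d/m$ by correlating the choices through the Gram--Schmidt walk. Accuracy for fixed parameters is enough to control the bias caused by the minimum. Uniformity over the parameters is then recovered across the population, by a chaining argument that needs only the constant-factor guarantee.

The lower bounds use the minimum as a measuring device. Since $|a-b|=a+b-2\min\{a,b\}$, two models that tie for every individual reveal the sum of the \emph{absolute} errors that a coreset makes in comparing them.

\subsection{Related work}

The closest work is~\cite{HSV20}, whose definitions we use. Its lower bound concerns $M=\infty$. We know of no earlier lower bound in terms of $M$ and $\eps$, and of no published improvement of its upper bound. Standard tools (a sharper pseudo-dimension bound in the framework of~\cite{FL11}, and the sparsifier of~\cite{BSS12} in the second stage) would reduce that bound to $\tilde O(Mkd^2/\eps^4)$, and Theorem~\ref{thm:upper} improves on this as well. The same two-stage scheme, again with $\eps^{-4}$, is used for time series clustering in~\cite{HSV21}. The rate $\eps^{-4}$ also arises when nested expectations with a Lipschitz outer function are estimated by independent sampling~\cite{HCH20}.

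For a single least-squares problem, $O(d/\eps^2)$ rows suffice~\cite{BSS12,BDM13}, and $O(d^2)$ rows suffice for zero error~\cite{MJF19}. The first bound is tight already for complete graphs~\cite{BSS12,ST18}. That accuracy for each fixed query can cost $1/\eps$ rather than $1/\eps^2$ was discovered for graphs~\cite{ACKQWZ16,CGPSSW18}; see~\cite{RR20,LWZ24} for approaches to sparsification through discrepancy. Our thinning step applies the Gram--Schmidt walk~\cite{BDGL18} to lifted vectors, in the spirit of coresets for kernel densities~\cite{PT20}. Appending coordinate vectors to the input of the walk is an idea of Harshaw et al.~\cite{HSSZ24}.

Our chaining argument follows the scheme of Rudelson~\cite{Rud99}. Its covering estimate turns a mistake bound into a cover, as in~\cite{Zha02}, and the mistake bound is a square-root variant of the one for learning quantum states~\cite{ACHKN18}. For $k$-means, which has only one level of summation, chaining and lower bounds built from orthogonal vectors are developed in~\cite{CLSS22,HHLX26}. Our count of individuals (Lemma~\ref{lm:spread}) uses orthogonal vectors in a similar way.

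\section{Clustered $\ell_2$-regression with panel data}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $A[\theta]:=\theta^\top A\theta$ for a symmetric matrix $A$. Logarithms are natural. Let $X_i\in\R^{T\times d}$ and $y_i\in\R^T$ be the data of individual $i$, and let $Z^{(i)}$ be the matrix with rows $z_{it}=(x_{it},y_{it})$.

For $q\ge1$ and $\rho\in\R^q$ with $\|\rho\|<1$, the autoregressive filter $P_\rho\in\R^{T\times T}$ is given by
\[
(P_\rho r)_1=\sqrt{1-\|\rho\|^2}\;r_1,\qquad
(P_\rho r)_t=r_t-\sum_{j=1}^{\min\{t-1,q\}}\rho_jr_{t-j}\quad(t\ge2).
\]
Throughout, $\calR$ is a set of such vectors $\rho$ with $0\in\calR$. The choice in~\cite{HSV20} is $B^q_{1-\lambda}=\{\rho:\|\rho\|^2\le1-\lambda\}$ with $\lambda\in(0,1)$. The choice $\calR=\{0\}$ gives clustered ordinary least squares.

\begin{definition}[\textbf{GLSE$_k$~\cite{HSV20}}]
Let $\psi_{it}(\beta,\rho):=\big(P_\rho(y_i-X_i\beta)\big)_t^2$. For $\zeta=(\beta^{(l)},\rho^{(l)})_{l\in[k]}\in(\R^d\times\calR)^k$, the objective is
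$\psi(\zeta):=\sum_{i}\min_{l}\sum_{t}\psi_{it}(\beta^{(l)},\rho^{(l)})$.
\end{definition}

\begin{definition}[\textbf{$M$-bounded dataset~\cite{HSV20}}]
Let $\ell_i$ and $u_i$ be the least and greatest eigenvalues of $(Z^{(i)})^\top Z^{(i)}$. The dataset is $M$-bounded if $0<u_i\le M\ell_i$ for every $i$.
\end{definition}

Good conditioning of the data is useful only if the filter preserves it.

\begin{definition}[\textbf{Stability}]\label{def:stable}
For $\gamma\in(0,1]$, the set $\calR$ is $\gamma$-stable if $\|P_\rho r\|\ge\gamma\|r\|$ for all $\rho\in\calR$, all $T$ and all $r\in\R^T$.
\end{definition}

\begin{lemma}[\textbf{Stable balls}]\label{lm:stable}
If $q(1-\lambda)<1$, then $B^q_{1-\lambda}$ is $\gamma$-stable with $\gamma=\sqrt\lambda\,\big(1-\sqrt{q(1-\lambda)}\big)$.
\end{lemma}

\begin{proof}
We have $P_\rho=\operatorname{diag}(\sqrt{1-\|\rho\|^2},1,\dots,1)\,(I-\sum_j\rho_jL^j)$, where $L$ is the lag matrix. The diagonal entries of the first factor are at least $\sqrt\lambda$, and $\|\sum_j\rho_jL^j\|\le\|\rho\|_1\le\sqrt{q(1-\lambda)}$.
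\end{proof}

\begin{remark}
The proof of \cite[Lemma 4.4]{HSV20} uses $\gamma=\sqrt\lambda$ for all $q$ and $\lambda$. This bounds the least eigenvalue of the triangular matrix $P_\rho$, but not its least singular value. Theorem~\ref{thm:unstable} shows that for GLSE$_k$ the condition $q(1-\lambda)<1$ cannot be avoided.
\end{remark}

\section{Coreset definitions for panel data}

\begin{definition}[\textbf{Coresets for GLSE$_k$~\cite[Definition 3.4]{HSV20}}]
An $\eps$-coreset is a function $w:[N]\times[T]\to\R_{\ge0}$ such that for all $\zeta\in(\R^d\times\calR)^k$,
\[
\sum_{i\in[N]}\min_{l\in[k]}\sum_{t\in[T]}w(i,t)\,\psi_{it}(\beta^{(l)},\rho^{(l)})\in(1\pm\eps)\,\psi(\zeta).
\]
We write $S$ for the support of $w$ and $I_S$ for the set of individuals that occur in $S$. The size of the coreset is $|S|$.
\end{definition}

Each pair in $S$ involves at most $q+1$ observations. The next definition names the extra property that two-stage constructions provide.

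\begin{definition}[\textbf{Locally accurate coresets}]
An $\eps$-coreset is locally accurate if for every $i\in I_S$ there is $\kappa_i>0$ such that
$\sum_tw(i,t)\psi_{it}(\beta,\rho)\in(1\pm\eps)\,\kappa_i\sum_t\psi_{it}(\beta,\rho)$ for all $(\beta,\rho)\in\R^d\times\calR$.
\end{definition}

\section{Coresets for GLSE$_k$}

In this section $\calR$ is $\gamma$-stable, and
\[
D:=(q+2)(d+1),\qquad K:=4(q+1)M/\gamma^2.
\]
Constants in $O(\cdot)$ are absolute.

\begin{theorem}[\textbf{Coresets for GLSE$_k$}]\label{thm:upper}
There is a randomized algorithm that takes an $M$-bounded dataset, $k\ge1$ and $\eps\in(0,1)$, runs in expected polynomial time, and with probability at least $0.9$ returns an $\eps$-coreset with
\[
|I_S|=O\!\left(\frac{kK\min\{K,D\}}{\eps^2}\log^4\frac{kKD}{\eps}\right),\qquad
|S|=O\!\left(\frac{kK\min\{K,D\}\,D}{\eps^3}\log^{4.5}\frac{kKD}{\eps}\right).
\]
\end{theorem}

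For fixed $q$ and $\gamma$ the size is $\tilde O(M\min\{M,d\}\,kd/\eps^3)$. Running time is counted in operations on real numbers.

\subsection{Algorithm for Theorem~\ref{thm:upper}}

We first write each $\psi_{it}$ as the square of a linear form. With $z_{it}=0$ for $t\le0$, define vectors in $\R^D$ by
\begin{gather*}
v_{i1}:=(z_{i1},0,\dots,0),\qquad v_{it}:=(0,z_{it},z_{i,t-1},\dots,z_{i,t-q})\quad(t\ge2),\\
\theta(\beta,\rho):=\big(\sqrt{1-\|\rho\|^2},\,1,\,-\rho_1,\dots,-\rho_q\big)\otimes(-\beta,1).
\end{gather*}
Then $\psi_{it}(\beta,\rho)=\langle v_{it},\theta(\beta,\rho)\rangle^2$. In Algorithm~\ref{alg}, $c$ is a sufficiently large absolute constant. Lines 1--4 produce a locally accurate coreset, and Line 5 thins it.

\begin{algorithm}[ht]
\caption{Coreset construction for GLSE$_k$}\label{alg}
\begin{algorithmic}[1]
\STATE $\eta\leftarrow\eps/10$ and $n\leftarrow c\,\eta^{-2}kK\min\{K,D\}\log^4(kKD/\eta)$.
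\STATE For $i\in[N]$: $p_i\leftarrow\ell_i/\sum_j\ell_j$, \ $\pi_i\leftarrow\min\{1,np_i\}$, \ $\tau_i\leftarrow\max\{1,np_i\}$.
\STATE Select each individual $i$ independently with probability $\pi_i$.
\STATE For each selected $i$, apply Theorem~\ref{thm:bss} with error $\eta$ to $(v_{it})_t$, and obtain weights $(b_{it})_t$.
\STATE For each selected $i$, independently apply Lemma~\ref{lm:thin} to the vectors $\sqrt{b_{it}}\,v_{it}$ with $b_{it}>0$, with budget $m_i=c\,\tau_iD\sqrt{\log(kD)}/\eta$, and obtain weights $(\omega_{it})_t$.
\STATE Output $w(i,t)=b_{it}\omega_{it}/\pi_i$ for these pairs, and $w(i,t)=0$ for all others.
\end{algorithmic}
\end{algorithm}

\subsection{Notation and facts for Theorem~\ref{thm:upper}}

A random vector $Y$ is \emph{$\sigma$-subgaussian} if $\Ex e^{\langle a,Y\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. Such a vector has mean zero, its subvectors are $\sigma$-subgaussian, and for fixed $a_1,\dots,a_k$,
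\begin{equation}\label{eq:max}
\Ex\max_{l\in[k]}|\langle a_l,Y\rangle|\le\sigma\sqrt{2\log(2k)}\,\max_l\|a_l\|.
\end{equation}
A vector of independent random signs is $1$-subgaussian. We use the following published results.

\begin{theorem}[\textbf{Spectral sparsification~\cite{BSS12}}]\label{thm:bss}
Given $v_1,\dots,v_T\in\R^D$ and $\eta\in(0,1)$, one can compute in deterministic polynomial time weights $b_t\ge0$, of which $O(D/\eta^2)$ are nonzero, such that
$(1-\eta)\sum_tv_tv_t^\top\preceq\sum_tb_tv_tv_t^\top\preceq(1+\eta)\sum_tv_tv_t^\top$.
\end{theorem}

\begin{theorem}[\textbf{Gram--Schmidt walk~\cite[Theorem 1.3]{BDGL18}}]\label{thm:gs}
Given vectors $(a_t)_{t\in J}$ of norm at most $1$ and $x^0\in[-1,1]^J$, one can sample in polynomial time $x\in\{-1,1\}^J$ such that $\sum_t(x_t-x^0_t)a_t$ is $\sqrt{40}$-subgaussian.
\end{theorem}

\begin{theorem}[\textbf{Subgaussian matrix series}]\label{thm:series}
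If $Y\in\R^J$ is $\sigma$-subgaussian and $(U_t)_{t\in J}$ are symmetric $D\times D$ matrices, then
$\Ex\|\sum_tY_tU_t\|=O\big(\sigma\sqrt{\log(2D)}\,\|\sum_tU_t^2\|^{1/2}\big)$.
\end{theorem}

For a standard Gaussian vector $g$ this is \cite[Theorem 4.1.1]{Tro15}. The general case follows from Talagrand's comparison inequality \cite[Corollary 8.6.3]{Ver18}, which states that $\Ex\sup_{a\in\mathcal A}\langle a,Y\rangle\le O(\sigma)\,\Ex\sup_{a\in\mathcal A}\langle a,g\rangle$ for every set $\mathcal A$. One takes $\mathcal A=\{\pm(U_t[\theta])_t:\|\theta\|=1\}$.

\subsection{Proof of Theorem~\ref{thm:upper}}

For the analysis, run Lines 4 and 5 for every individual, independently of the selection in Line 3. Put
\[
A_i:=\sum_tb_{it}v_{it}v_{it}^\top,\qquad
\Theta:=\{a\,\theta(\beta,\rho):a>0,\ \beta\in\R^d,\ \rho\in\calR\}.
\]
Cauchy--Schwarz over the $q+1$ lags gives $\sum_tv_{it}v_{it}^\top\preceq(q+1)u_iI$, so $A_i\preceq\frac43(q+1)M\ell_iI$. Since $\|\theta(\beta,\rho)\|^2=2(\|\beta\|^2+1)$, stability gives $\sum_t\langle v_{it},\theta\rangle^2\ge\frac12\gamma^2\ell_i\|\theta\|^2$ for $\theta\in\Theta$, so $A_i[\theta]\ge\frac13\gamma^2\ell_i\|\theta\|^2$. Multiplying the dataset by a constant, we may assume $\frac13\gamma^2\sum_i\ell_i=1$. Then
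\begin{equation}\label{eq:cond}
A_i\preceq Kp_iI,\qquad A_i[\theta]\ge p_i\|\theta\|^2\quad(\theta\in\Theta).
\end{equation}
For a query $Q=(\theta_1,\dots,\theta_k)\in\Theta^k$, let
\[
f_Q(A):=\min_{l\in[k]}A[\theta_l],\qquad F(Q):=\sum_if_Q(A_i).
\]
By~\eqref{eq:cond}, $F(Q)\ge\min_l\|\theta_l\|^2>0$. If $\theta_l=\theta(\beta^{(l)},\rho^{(l)})$ for all $l$, then $F(Q)\in(1\pm\eta)\psi(\zeta)$.

\paragraph{Thinning an individual.}
The first lemma describes Line 5. Part (b) concerns all directions at once, and part (c) gives a smaller error for fixed directions.

\begin{lemma}[\textbf{Thinning}]\label{lm:thin}
Given at most $m_0$ vectors $v_t\in\R^D$ and a budget $m\ge1$, one can sample in expected polynomial time weights $\omega_t\ge0$, taking finitely many values, such that $A=\sum_tv_tv_t^\top$ and $E=\sum_t(\omega_t-1)v_tv_t^\top$ satisfy the following.
\begin{enumerate}[label=(\alph*)]
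\item In every outcome, $O(m)$ weights are nonzero.
\item In every outcome, $|E[\theta]|\le O\big(\sqrt{m_0D\log(2D)}/m\big)\,A[\theta]$ for all $\theta\in\R^D$.
\item For fixed $\theta_1,\dots,\theta_k$ with $A[\theta_l]>0$, \ $\Ex\max_l\frac{|E[\theta_l]|}{A[\theta_l]}=O\big(D\sqrt{\log(2k)}/m\big)$.
\end{enumerate}
\end{lemma}

\paragraph{Averaging over individuals.}
The second lemma shows that well-conditioned random summaries concentrate uniformly over all queries.

\begin{lemma}[\textbf{Uniform deviation}]\label{lm:dev}
Let $C_1,\dots,C_N$ be independent random positive semidefinite $D\times D$ matrices, each taking finitely many values, and let $F_C(Q)=\frac1n\sum_if_Q(C_i)$. Suppose that
\begin{enumerate}[label=(\roman*)]
\item whenever $C_i\ne0$, we have $C_i\preceq2KI$ and $C_i[\theta]\ge\frac12\|\theta\|^2$ for all $\theta\in\Theta$;
\item $\sum_i\Pr[C_i\ne0]\le n$;
\item $\Ex F_C(Q)\le2F(Q)$ for all $Q\in\Theta^k$.
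\end{enumerate}
If $n\ge1$ and $n\ge\Lambda:=kK\min\{K,D\}\log^4(nKD)$, then
\[
\Ex\sup_{Q\in\Theta^k}\frac{|F_C(Q)-\Ex F_C(Q)|}{F(Q)}=O\big(\sqrt{\Lambda/n}\big).
\]
\end{lemma}

Individuals with $np_i>1$ are too heavy for Lemma~\ref{lm:dev}. We cannot split them into independent copies, because a coreset has only one minimum per individual. The proof below instead uses concavity to compare a small error on a heavy individual with a larger error on a light one.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\chi_i$ indicate that $i$ is selected, and let $E_i=\sum_tb_{it}(\omega_{it}-1)v_{it}v_{it}^\top$. Apply Lemma~\ref{lm:thin} with $m_0=O(D/\eta^2)$ and $m=m_i$. For $c$ large enough,
\begin{equation}\label{eq:err}
\tau_i|E_i[\theta]|\le\tfrac12A_i[\theta]\quad(\theta\in\R^D),\qquad
\Ex\max_l\frac{\tau_i|E_i[\theta_l]|}{A_i[\theta_l]}\le\eta\quad(Q\in\Theta^k).
\end{equation}
The coreset objectives after and before thinning are
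\[
\hat F(Q)=\sum_i\frac{\chi_i}{\pi_i}f_Q(A_i+E_i),\qquad
\bar F(Q)=\sum_i\frac{\chi_i}{\pi_i}f_Q(A_i).
\]
For $\sigma\in\{-1,0,1\}$, put $C_i^\sigma=\chi_i(A_i+\sigma\tau_iE_i)/p_i$. Since $\pi_i\tau_i=np_i$,
\[
F_\sigma(Q):=\frac1n\sum_if_Q(C^\sigma_i)=\sum_i\frac{\chi_i}{\pi_i\tau_i}f_Q(A_i+\sigma\tau_iE_i).
\]
Each of the three families satisfies the hypotheses of Lemma~\ref{lm:dev}. Indeed, (i) follows from~\eqref{eq:cond} and~\eqref{eq:err}, (ii) from $\sum_i\pi_i\le n$, and (iii) from $\tau_i\ge1$ and~\eqref{eq:err}. By the choice of $n$ and Markov's inequality, with probability at least $0.97$,
\begin{equation}\label{eq:event}
|F_\sigma(Q)-\Ex F_\sigma(Q)|\le\eta F(Q)\qquad\text{for all $\sigma$ and all $Q\in\Theta^k$}.
\end{equation}
Assume~\eqref{eq:event}, fix $Q$, and omit it from the notation.

For each $i$, either $\tau_i=1$ or $\chi_i=\pi_i=1$. Hence $\bar F-F=F_0-\Ex F_0$, and so $|\bar F-F|\le\eta F$.

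The function $\phi(a)=f(A_i+aE_i)$ is a minimum of affine functions, so it is concave. As $\tau_i\ge1$,
\[
\frac{\phi(\tau_i)-\phi(0)}{\tau_i}\le\phi(1)-\phi(0)\le\frac{\phi(0)-\phi(-\tau_i)}{\tau_i}.
\]
Multiplying by $\chi_i/\pi_i$ and summing gives
\begin{equation}\label{eq:sandwich}
F_1-F_0\le\hat F-\bar F\le F_0-F_{-1}.
\end{equation}
Moreover,
\[
|f(A_i\pm\tau_iE_i)-f(A_i)|\le f(A_i)\max_l\frac{\tau_i|E_i[\theta_l]|}{A_i[\theta_l]},
\]
so~\eqref{eq:err} gives $|\Ex F_{\pm1}-\Ex F_0|\le\eta F$. With~\eqref{eq:event} and~\eqref{eq:sandwich}, this yields $|\hat F-\bar F|\le3\eta F$. Thus $\hat F\in(1\pm4\eta)F$. For the query given by $\zeta$ we conclude that $\hat F\in(1\pm4\eta)(1\pm\eta)\psi(\zeta)\subseteq(1\pm\eps)\psi(\zeta)$.

Finally, $\Ex|I_S|\le n$. By Lemma~\ref{lm:thin}(a) and $\sum_i\pi_i\tau_i=n$,
\[
\Ex|S|=O\Big(\sum_i\pi_im_i\Big)=O\big(nD\sqrt{\log(kD)}/\eta\big).
\]
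With probability at least $0.98$, neither quantity exceeds $100$ times its mean. Every line of the algorithm takes expected polynomial time.
\end{proof}

\begin{remark}\label{rem:variants}
Without Line 5 the objective is $\bar F$. The output is then a locally accurate coreset of size $O(nD/\eps^2)$, which is $\tilde O(M\min\{M,d\}\,kd/\eps^4)$ for fixed $q$ and $\gamma$. When $D<1/\eps$, it is better to omit Line 5 and use exact Carath\'eodory weights~\cite{MJF19} in Line 4, which gives size $O(nD^2)$. For $k=1$, applying Theorem~\ref{thm:bss} to all $NT$ vectors $v_{it}$ gives size $O(qd/\eps^2)$ with no assumption on $M$ or $\calR$.
\end{remark}

\subsection{Proof of Lemma~\ref{lm:thin}: Thinning an individual}

\begin{proof}
Replace $v_t$ by $A^{-1/2}v_t$, with the inverse taken on the range of $A$, and replace $\theta$ by $A^{1/2}\theta$. This preserves $\langle v_t,\theta\rangle$. So we may assume $\sum_tv_tv_t^\top\preceq I$ and prove (b) and (c) with $\|\theta\|^2$ in place of $A[\theta]$. Let
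\[
\nu_t:=\min\Big\{1,\ \max\Big\{\frac{m\|v_t\|^2}{D},\frac m{m_0}\Big\}\Big\},\qquad J:=\{t:\nu_t<1\}.
\]
Then $\sum_t\nu_t\le2m$. For $t\in J$, the matrices $U_t=v_tv_t^\top/\nu_t$ satisfy
\begin{equation}\label{eq:U}
\|U_t\|_F=\frac{\|v_t\|^2}{\nu_t}\le\frac Dm,\qquad
\sum_{t\in J}U_t^2=\sum_{t\in J}\frac{\|v_t\|^2}{\nu_t}\cdot\frac1{\nu_t}\,v_tv_t^\top\preceq\frac{Dm_0}{m^2}I.
\end{equation}
Apply Theorem~\ref{thm:gs} to $a_t=2^{-1/2}(\frac mDU_t,\,e_t)\in\R^{D\times D}\times\R^J$, where $e_t$ is a coordinate vector, starting from $x^0_t=2\nu_t-1$. Let $\xi_t=(x_t+1)/2\in\{0,1\}$. Set $\omega_t=\xi_t/\nu_t$ for $t\in J$ and $\omega_t=1$ otherwise. Then $E=\sum_{t\in J}(\xi_t-\nu_t)U_t$. The two blocks of the vectors $a_t$ show that both $\frac mDE$ and $(\xi_t-\nu_t)_{t\in J}$ are $O(1)$-subgaussian.

From the first block and~\eqref{eq:max}, applied to the matrices $\theta_l\theta_l^\top/\|\theta_l\|^2$ of unit Frobenius norm, we obtain (c). From the second block we obtain $\Ex\xi_t=\nu_t$, so the expected number of nonzero weights is at most $2m$. Theorem~\ref{thm:series} and~\eqref{eq:U} also give $\Ex\|E\|=O(\sqrt{m_0D\log(2D)}/m)$.

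With probability at least $1/2$, the number of nonzero weights and $\|E\|$ are both at most four times these bounds. Repeat the walk until this happens. Then (a) and (b) always hold. Conditioning on an event of probability at least $1/2$ at most doubles the expectation in (c).
\end{proof}

\subsection{Proof of Lemma~\ref{lm:dev}: Averaging over individuals}

Let $\calN(W,\delta)$ be the least number of $\ell_\infty$-balls of radius $\delta$ that cover a set $W$. We need a covering estimate that is only logarithmic in the dimension.

\begin{lemma}[\textbf{Covering}]\label{lm:cover}
Let $0\preceq C_1,\dots,C_m\preceq I$ be $D\times D$ matrices, and let $W=\{(\sqrt{C_i[\theta]})_{i\in[m]}:\|\theta\|\le1\}$. For $\delta\in(0,1]$,
\[
\log\calN(W,\delta)=O\big(\delta^{-2}\log(D+1)\log(2m/\delta)\big).
\]
\end{lemma}

\begin{proof}
Pad each $C_i$ with a zero row and column, so that we may take $\theta$ to be a unit vector in $\R^{D+1}$. For a symmetric matrix $H$, define
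\[
\Phi(H)=\log\tr e^H-H[\theta]\ge0,\qquad b_i(H)=\frac{\tr(C_ie^H)}{\tr e^H}\in[0,1].
\]
Start from $H=0$, where $\Phi=\log(D+1)$. Suppose that for some $i$, the numbers $a=C_i[\theta]$ and $b=b_i(H)$ satisfy $|\sqrt a-\sqrt b|>\delta$. Then $s_0:=|a-b|/(2(a+b))$ lies in $[\delta^2/4,1/2]$. Choose $s=\pm2^{-j}$, with $j$ an integer, that has the sign of $a-b$ and satisfies $s_0/2<|s|\le s_0$. Replace $H$ by $H+sC_i$.

The Golden--Thompson inequality $\tr e^{H+sC_i}\le\tr(e^He^{sC_i})$ and the bound $e^{sC_i}\preceq I+(e^s-1)C_i$ give
\[
\Phi(H+sC_i)-\Phi(H)\le(e^s-1)b-sa\le-|s||a-b|+s^2b\le-\frac{|s||a-b|}2\le-\frac{(a-b)^2}{8(a+b)}\le-\frac{\delta^2}8.
\]
The last step uses $(a-b)^2\ge(\sqrt a-\sqrt b)^2(a+b)$. So the process stops after at most $8\delta^{-2}\log(D+1)$ steps, and then $(\sqrt{b_i(H)})_i$ is within $\delta$ of $(\sqrt{C_i[\theta]})_i$. The final $H$ is determined by the sequence of pairs $(i,s)$, and each pair has $O(m\log(2/\delta))$ possible values. Counting these sequences proves the lemma.
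\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:dev}]
Let $\Delta$ be the supremum in the statement. By homogeneity, we consider only queries with $F(Q)=1$. Such a query has a center of norm at most $1$. By (i), $f_Q(C_i)\le2K$ for all $i$, and in particular $\Delta$ is bounded.

Fix an outcome of the matrices, and let $m$ be the number of nonzero ones. Put
\[
V=\Big\{\big(\sqrt{f_Q(C_i)}\big)_{i:\,C_i\ne0}:F(Q)=1\Big\}\subseteq[0,\sqrt{2K}]^m,\qquad R=\sup_{v\in V}\|v\|.
\]
By (iii), $R^2\le n(2+\Delta)$. Write $v^2$ for the coordinatewise square of $v$, and let $\varsigma$ be a vector of independent random signs. Symmetrization gives
\begin{equation}\label{eq:sym}
\Ex\Delta\le\frac2n\,\Ex\,\Ex_\varsigma\sup_{v\in V}|\langle\varsigma,v^2\rangle|.
\end{equation}
The inner expectation vanishes if $m=0$, so let $m\ge1$.

\emph{Covering $V$.} By (i), a center of norm greater than $2\sqrt K$ costs more than $2K$ under every nonzero $C_i$, so it attains no minimum. Hence every $v\in V$ is the coordinatewise minimum of $k$ vectors from $W=\{(\sqrt{C_i[\theta]})_i:\|\theta\|\le2\sqrt K\}$. It follows that $\calN(V,\delta)\le\calN(W,\delta)^k$.

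Let $m^{-1/2}\le\delta\le\sqrt{2K}$. Lemma~\ref{lm:cover}, rescaled by $\sqrt{2K}\cdot2\sqrt K$, gives $\log\calN(W,\delta)=O(K^2\delta^{-2}\log^2(mKD))$. Also, $\theta\mapsto\sqrt{C_i[\theta]}$ is $\sqrt{2K}$-Lipschitz, so a Euclidean net of the ball gives
\[
\log\calN(W,\delta)\le D\log(1+6K/\delta)=O(KD\delta^{-2}\log(mK)).
\]
Therefore $\log\calN(V,\delta)=O(h^2/\delta^2)$, where $h:=\sqrt{kK\min\{K,D\}}\,\log(mKD)$.

\emph{Chaining.} Let $\delta_j=2^{-j}\sqrt{2K}$, and let $j^*=O(\log(mK))$ be the last index with $\delta_j\ge m^{-1/2}$. For $0\le j\le j^*$, choose a $2\delta_j$-net $V_j\subseteq V$ in $\ell_\infty$ with $\log|V_j|=O(h^2/\delta_j^2)$, where $V_0$ is a single point. Let $v_j$ be a point of $V_j$ nearest to $v$, and write
\[
v^2=v_0^2+\sum_{j=1}^{j^*}(v_j^2-v_{j-1}^2)+(v^2-v_{j^*}^2).
\]
For $v,v'\in V$ we have $\|v^2-v'^2\|\le2R\|v-v'\|_\infty$. So the $j$-th increment has norm at most $12R\delta_j$, and it takes at most $|V_j||V_{j-1}|$ values. By~\eqref{eq:max} and $\delta_j=O(h)$, it contributes $O(Rh)$ to the expected supremum. The first term contributes at most $\|v_0^2\|\le\sqrt{2K}R$. The last has $\ell_1$-norm at most $\sqrt m\cdot4R\delta_{j^*}\le8R$. Hence
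\[
\Ex_\varsigma\sup_{v\in V}|\langle\varsigma,v^2\rangle|=O\Big(R\sqrt{kK\min\{K,D\}}\,\log^2\big((m+1)KD\big)\Big).
\]

\emph{Conclusion.} Since $KD\ge e^3$, the function $x\mapsto\log^4((x+1)KD)$ is concave for $x\ge0$. By (ii), $\Ex m\le n$. Applying the Cauchy--Schwarz and Jensen inequalities in~\eqref{eq:sym}, we get
\[
\Ex\Delta=O\big(\sqrt\Lambda/n\big)\sqrt{\Ex R^2}=O\big(\sqrt{\Lambda/n}\big)\sqrt{2+\Ex\Delta}.
\]
As $\Lambda\le n$, this implies first $\Ex\Delta=O(1)$ and then $\Ex\Delta=O(\sqrt{\Lambda/n})$.
\end{proof}

\section{Lower bounds for GLSE$_k$}

The first two theorems use only $\rho=0$, so they hold for every $q$ and $\calR$. We have not optimized the constants.

\begin{theorem}[\textbf{Size lower bound}]\label{thm:lower}
Let $k\ge2$, $M\ge501$, $0<\eps\le10^{-3}$ and $d\ge2(k+M/\eps^2)$. There is an $M$-bounded dataset for which every $\eps$-coreset has $|I_S|=\Omega(M^2k/\eps^2)$ and $|S|=\Omega(M^2kd/\eps^3)$.
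\end{theorem}

\begin{theorem}[\textbf{Size lower bound under local accuracy}]\label{thm:local}
Under the same conditions, there is an $M$-bounded dataset for which every locally accurate $\eps$-coreset has $|S|=\Omega(M^2kd/\eps^4)$.
\end{theorem}

For fixed $q$ and $\gamma$, these match Theorem~\ref{thm:upper} and Remark~\ref{rem:variants} up to logarithms. The third theorem covers the balls that Lemma~\ref{lm:stable} leaves out.

\begin{theorem}[\textbf{Necessity of stability}]\label{thm:unstable}
Let $\calR=B^q_{1-\lambda}$ with $q(1-\lambda)\ge1$, and let $k=d=2$. For every $N$ there is a $1$-bounded dataset with $T=q\,2^{O(N)}$ for which every $\frac12$-coreset contains all $N$ individuals.
\end{theorem}

\subsection{Proof overview}

For Theorem~\ref{thm:lower}, it is not enough to show separately that many individuals are needed and that some individuals need many periods. A coreset could meet the two demands with different individuals. We link the demands through ties. Ties force a coreset to give each individual $i$ a single mass $\mu_i$, which on average is its weight in every direction that all individuals share (Lemma~\ref{lm:tie}).

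Each individual has one observation that identifies it, and this forces the mass to be spread over $\Omega(M^2k/\eps^2)$ individuals (Lemma~\ref{lm:spread}). One center concentrates the cost on one of $\Theta(M)$ groups. Each of the other $k-1$ centers serves one part of that group, and can change the costs of any chosen subset of its $\Theta(M/\eps^2)$ members by a factor $1+\Theta(\eps)$.

All individuals also share $\Theta(d/\eps)$ observations that form cliques on $\Theta(1/\eps)$ vertices. An individual that omits an edge breaks a tie by much more than $\eps$. So every edge is kept by most of the mass, and therefore by most individuals.

\subsection{Proof of Theorem~\ref{thm:lower}: Lower bound for all coresets}

\paragraph{The dataset.}
Let $s$ be an integer with $2\le s\le d/2$, to be chosen later, and put
\[
G=\frac{M-1}5\ge100,\qquad\alpha=10\eps,\qquad
n_1=\Big\lfloor\frac G{100}\Big\rfloor,\quad n_2=k-1,\quad n_3=\Big\lfloor\frac G{100\alpha^2}\Big\rfloor.
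\]
The individuals are the triples $i=(g,h,j)\in[n_1]\times[n_2]\times[n_3]$, so $N=\Theta(M^2k/\eps^2)$. We call $g$ the group of $i$. Choose distinct coordinate vectors
\[
e,\quad e',\quad a_g\ (g\in[n_1]),\quad b_h\ (h\in[n_2]),\quad c_j\ (j\in[n_3])
\]
of $\R^d$, and call them \emph{label coordinates}. There are at most $k+M/\eps^2\le d/2$ of them. Among the other coordinate vectors, choose $\lfloor d/(2s)\rfloor\ge d/(4s)$ disjoint sets of size $s$, called \emph{cliques}. Individual $i=(g,h,j)$ has the following periods:
\begin{itemize}
\item one period for each coordinate vector of $\R^{d+1}$, in which $z_{it}$ is that vector;
\item one \emph{label period}, with $y_{it}=0$ and $x_{it}=r_i:=\sqrt G\,(e+e'+a_g-b_h+c_j)$;
\item one \emph{edge period} for each pair $\{u,v\}$ within a clique, with $y_{it}=0$ and $x_{it}=(u-v)/\sqrt s$.
\end{itemize}
The matrix $(Z^{(i)})^\top Z^{(i)}$ is block diagonal. It equals $I+r_ir_i^\top$ on the label coordinates, $2I-\frac1s\ind\ind^\top$ on each clique, and $I$ elsewhere. Since $\|r_i\|^2=M-1$, the dataset is $M$-bounded.

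Fix an $\eps$-coreset $w$. In this section, let
\[
A_i=\sum_tx_{it}x_{it}^\top,\qquad B_i=\sum_tw(i,t)\,x_{it}x_{it}^\top.
\]
For a nonempty set $Q\subseteq\R^d$ of at most $k$ vectors, let $F(Q)=\sum_i\min_{\beta\in Q}A_i[\beta]$ and $\hat F(Q)=\sum_i\min_{\beta\in Q}B_i[\beta]$. Apply the coreset guarantee to the models $(\kappa\beta,0)$ for $\beta\in Q$, repeating one of them if $|Q|<k$. Dividing by $\kappa^2$ and letting $\kappa\to\infty$ gives
\begin{equation}\label{eq:hom}
\hat F(Q)\in(1\pm\eps)F(Q).
\end{equation}
Let $\mu_i$ be the weight of the label period of $i$, and let $\mu(H)=\sum_{i\in H}\mu_i$. Call $\beta\ne0$ \emph{neutral} if $A_i[\beta]$ does not depend on $i$, and in that case put $\sigma_i(\beta)=B_i[\beta]/A_i[\beta]$.

\begin{lemma}[\textbf{Ties}]\label{lm:tie}
For all neutral $\beta$ and $\beta'$,
\[
\sum_i|\sigma_i(\beta)-\sigma_i(\beta')|\le4\eps N,\qquad\sum_i|\sigma_i(\beta)-\mu_i|\le5\eps N.
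\]
Moreover, $\sum_i\mu_i\ge0.99N$.
\end{lemma}

\begin{proof}
Rescale so that $A_i[\beta]=A_i[\beta']=1$. By~\eqref{eq:hom},
\[
\sum_i|B_i[\beta]-B_i[\beta']|=\hat F(\{\beta\})+\hat F(\{\beta'\})-2\hat F(\{\beta,\beta'\})\le4\eps N.
\]
The vectors $e+e'$ and $e-e'$ are neutral, with values $2+4G$ and $2$. Only the label period distinguishes them, so $B_i[e+e']-B_i[e-e']=4G\mu_i$. Equivalently,
\[
\mu_i=\sigma_i(e+e')+\frac{\sigma_i(e+e')-\sigma_i(e-e')}{2G}.
\]
Thus $\sum_i|\mu_i-\sigma_i(e+e')|\le\eps N$, and the second inequality follows from the first. Since $\sum_i\sigma_i(e+e')\ge(1-\eps)N$, we also get $\sum_i\mu_i\ge(1-2\eps)N$.
\end{proof}

\begin{lemma}[\textbf{The mass is spread out}]\label{lm:spread}
Every set $H$ of individuals satisfies $\mu(H)\le|H|+0.11N$.
\end{lemma}

\begin{proof}
For each group $g$, define two queries with $k$ centers each:
\[
Q_g^\pm=\{2a_g\}\cup\{\beta^\pm_{gh}:h\in[n_2]\},\qquad
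\beta^\pm_{gh}=e+e'+b_h\pm\alpha\sum_{j:\,(g,h,j)\in H}c_j.
\]
We have $\|\beta^+_{gh}\|^2=\|\beta^-_{gh}\|^2\le3+\alpha^2n_3\le0.04G$. For $i=(g',h',j)$,
\begin{equation}\label{eq:inner}
\langle r_i,2a_g\rangle=2\sqrt G\,\ind[g'=g],\qquad
\langle r_i,\beta^\pm_{gh}\rangle=\sqrt G\,\big(2-\ind[h'=h]\pm\alpha\ind[(g,h,j)\in H]\big).
\end{equation}

\emph{True costs.} On the label coordinates, $A_i[\beta]=\|\beta\|^2+\langle r_i,\beta\rangle^2$. Recall that $\alpha\le0.01$. An individual outside group $g$ pays $4$ under both queries, at the center $2a_g$, since each other center costs at least $(1-\alpha)^2G$. An individual $(g,h,j)$ pays at most $(1+\alpha)^2G+0.04G\le1.07G$ at $\beta^\pm_{gh}$, and at least $(2-\alpha)^2G$ at each other center. Therefore
\begin{equation}\label{eq:true}
\sum_gF(Q_g^\pm)\le4n_1N+1.07GN\le1.11GN,\qquad
\sum_g\big(F(Q_g^+)-F(Q_g^-)\big)=4\alpha G|H|.
\end{equation}

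\emph{Coreset costs.} On the label coordinates, $B_i$ is the sum of $\mu_ir_ir_i^\top$ and a nonnegative diagonal matrix. Let $U$ be the set of individuals $i=(g,h,j)$ for which $\beta^+_{gh}$ does not minimize $B_i[\cdot]$ over $Q_g^+$. By~\eqref{eq:inner}, each member $i$ of group $g$ contributes at least $G\mu_i$ to $\hat F(Q_g^+)$, and at least $4G\mu_i$ if $i\in U$. Summing over $g$ and using~\eqref{eq:hom} and~\eqref{eq:true},
\[
\sum_i\mu_i+3\mu(U)\le1.11(1+\eps)N.
\]
By Lemma~\ref{lm:tie}, $\mu(U)\le0.05N$.

A diagonal form takes the same value at $\beta^+_{gh}$ and $\beta^-_{gh}$. So~\eqref{eq:inner} gives $B_i[\beta^+_{gh}]\ge B_i[\beta^-_{gh}]$ for all $i$, $g$ and $h$. Hence every individual contributes a nonnegative amount to $\hat F(Q_g^+)-\hat F(Q_g^-)$. An individual $i=(g,h,j)\in H\setminus U$ contributes at least $B_i[\beta^+_{gh}]-B_i[\beta^-_{gh}]=4\alpha G\mu_i$. Using~\eqref{eq:hom} and~\eqref{eq:true} again,
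\[
4\alpha G\,\mu(H\setminus U)\le\sum_g\big(\hat F(Q_g^+)-\hat F(Q_g^-)\big)\le4\alpha G|H|+2.22\,\eps GN.
\]
Since $\alpha=10\eps$, we get $\mu(H\setminus U)\le|H|+0.06N$. Adding $\mu(U)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $s=\lfloor1/(20\eps)\rfloor$. Fix an edge period $t$, with endpoints $u$ and $v$, and let $H=\{i:w(i,t)>0\}$. The vectors $u-v$ and $u+v$ are neutral, with values $4$ and $4(1-1/s)$. No other period involves both $u$ and $v$. So for $i\notin H$ we have $B_i[u+v]=B_i[u-v]$, which means that
\[
\sigma_i(u+v)-\sigma_i(u-v)=\sigma_i(u+v)/s.
\]
By Lemma~\ref{lm:tie}, $\sum_{i\notin H}\sigma_i(u+v)\le4s\eps N\le0.2N$, and hence $\sum_{i\notin H}\mu_i\le0.21N$. Thus $\mu(H)\ge0.78N$, and Lemma~\ref{lm:spread} gives $|H|\ge N/2$.

In particular, $|I_S|\ge N/2$. There are at least $\frac d{4s}\binom s2=\Omega(d/\eps)$ edge periods, and the argument applies to each of them. Hence $|S|=\Omega(Nd/\eps)=\Omega(M^2kd/\eps^3)$.
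\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}: Lower bound for locally accurate coresets}

We combine Lemma~\ref{lm:spread} with a version of the known lower bound for sparsifying a complete graph~\cite{BSS12,ST18}.

\begin{proof}
Use the same dataset with $s=\lceil\eps^{-2}\rceil$. Lemmas~\ref{lm:tie} and~\ref{lm:spread}, with $H=I_S$, give $|I_S|\ge N/2$.

Fix $i\in I_S$ and a clique. Let $A=2I-\frac1s\ind\ind^\top$ and $B$ be the corresponding $s\times s$ blocks of $A_i$ and $B_i/\kappa_i$. Local accuracy, with the limit used for~\eqref{eq:hom}, gives $\|B-A\|\le2\eps$. The off-diagonal entries of $A$ sum to $-(s-1)$. Those of $B-A$ sum to $(B-A)[\ind]-\tr(B-A)$, which has absolute value at most $4\eps s$. Hence
\[
\sum_{u\ne v}|B_{uv}|\ge\frac s2,\qquad\text{while}\qquad
\Big(\sum_{u\ne v}B_{uv}^2\Big)^{1/2}\le1+\|B-A\|_F\le3\eps\sqrt s.
\]
By Cauchy--Schwarz, $B$ has at least $s/(36\eps^2)$ nonzero off-diagonal entries. So $i$ keeps at least $s/(72\eps^2)$ edge periods of this clique. Summing over the cliques and over $I_S$ gives $|S|=\Omega(Nd/\eps^2)=\Omega(M^2kd/\eps^4)$.
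\end{proof}

\subsection{Proof of Theorem~\ref{thm:unstable}: Lower bound without stability}

A filter with a unit root turns perfectly conditioned data into a geometric instance like the one in \cite[Theorem 5.4]{HSV20}.

\begin{proof}
The vector $\rho=(1/q,\dots,1/q)$ lies in $\calR$. Let $L=2q\cdot100^{2N}$ and $T=2L+1$, and split $\{2,\dots,T\}$ into two intervals of length $L$.

Consider either interval. If $r$ is the unit vector that is constant on it and zero elsewhere, then $P_\rho r$ has at most $2q$ nonzero entries, each of magnitude at most $L^{-1/2}$. So $\|P_\rho r\|^2\le100^{-2N}$. A coordinate vector $r$ in the interval has $\|P_\rho r\|^2\ge1$. By continuity, $\|P_\rho r\|^2$ takes every value in $[100^{-2N},1]$ on the unit vectors supported in the interval.

Let $y_i$ be the first coordinate vector. Let the two columns of $X_i$ be unit vectors supported in the first and second interval, whose images under $P_\rho$ have squared norms $100^{i-N}$ and $100^{-i-N}$. The columns of $Z^{(i)}$ are orthonormal, so the dataset is $1$-bounded.

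For $a\in\R$, take $\beta^{(1)}=\kappa(10^{N-a},0)$, $\beta^{(2)}=\kappa(0,10^{N+a})$ and $\rho^{(1)}=\rho^{(2)}=\rho$. After division by $\kappa^2$, the true and coreset objectives tend, as $\kappa\to\infty$, to
\[
\phi(a)=\sum_{i\in[N]}100^{-|i-a|},\qquad
\hat\phi(a)=\sum_{i\in I_S}\min\{b_i100^{-a},\,b_i'100^{a}\},
\]
where $b_i,b_i'\ge0$ do not depend on $a$. For $j\in[N]$ we have $\phi(j)\ge1$ and $\phi(j\pm\frac12)\le0.2/0.99$. A $\frac12$-coreset therefore has $\hat\phi(j)\ge\frac12>\hat\phi(j\pm\frac12)$, so $\hat\phi$ is not convex on $[j-\frac12,j+\frac12]$.

Each summand of $\hat\phi$ has at most one breakpoint, and it is convex on every interval whose interior avoids that point. So each of the $N$ disjoint intervals $(j-\frac12,j+\frac12)$ contains a breakpoint, and $|I_S|\ge N$.
\end{proof}

\section{Conclusion, limitations, and future work}

For a fixed stable autocorrelation model and in high dimension, the optimal coreset size for GLSE$_k$ is $\tilde\Theta(M^2kd/\eps^3)$. The sum over individuals costs $M^2k/\eps^2$, and the sum over periods costs $d/\eps$. Requiring each individual's summary to be a coreset costs a further factor $1/\eps$.

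Our bounds match only up to logarithms, and only for $d\ge2(k+M/\eps^2)$. Some restriction on $d$ is needed, since Remark~\ref{rem:variants} gives smaller coresets when $d\ll1/\eps$. The optimal size for small $d$ remains open, as does the optimal dependence on $q$ and $\gamma$. The lower bounds concern nonnegatively weighted subsets, as in~\cite{HSV20}, and not arbitrary sketches. Algorithm~\ref{alg} runs in polynomial time but is slower than importance sampling, and we have not tested it empirically.

It would be interesting to know the price of nesting when the minimum is replaced by a smooth function, as in the mixture likelihoods of~\cite{HSV21}. The bias should then be of second order in the error of each individual, so the exponent may be smaller than $3$.

\end{document}
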